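\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}

\title[The length of the ODE path in MMOT]{The length of the ODE path in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Entropic multi-marginal optimal transport with a pairwise cost can be solved by integrating an ordinary differential equation, due to Nenna and Pass, which follows the Kantorovich potential while a star-shaped cost is deformed into the full one. We ask how long the resulting curve can be. For $m\geq3$ equal marginals, an interaction with values in $[0,1]$ and a small regularization parameter $\eta$, the answer is $\exp(\Theta(m/\eta))$. The lower bound is attained with uniform marginals on at most $m/\eta$ points, by a potential which oscillates exponentially many times. The number of steps needed to trace the curve therefore has a curse of dimensionality of its own. In contrast, the length of a symmetric deformation with the same endpoint is polynomial in $m$, and that of the curve of optimal plans is at most $m/\sqrt\eta$. We also show that, after damping the equation, the explicit Euler scheme finds almost optimal potentials in polynomially many steps.
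\end{abstract}

\maketitle

\section{Introduction}

Multi-marginal optimal transport is the problem of finding the cheapest coupling of $m$ probability measures. In several of its main applications, such as Wasserstein barycenters \cite{AC} and Density Functional Theory \cite{BDG,CFK}, the cost is a sum of two body terms. Even then the problem is NP-hard in general \cite{AB}, and a coupling of measures on $N$ points has $N^m$ entries.

Nenna and Pass \cite{NP} proposed a continuation method for such costs. They consider the family
\begin{equation}\label{eq:cost}
c_\epsilon(x^1,\dots,x^m)=\sum_{i=2}^m w(x^1,x^i)+\epsilon\sum_{2\leq i<j\leq m}w(x^i,x^j),\qquad 0\leq\epsilon\leq1,
\end{equation}
with equal discrete marginals $\rho$ and an entropic penalty of strength $\eta$. At $\epsilon=0$ the problem splits into two marginal problems, and they prove that the potential $\phi(\epsilon)$ solves a well-posed ODE. Evaluating the vector field requires a sum over all configurations, so the merit of the method depends on the number of steps. Fewer than a hundred suffice in their comparisons with the Sinkhorn algorithm. On the other hand, for $0\leq w\leq1$ their lower bound on the Hessian which the ODE inverts has the form $(\min\rho)^{2(m-1)}e^{-Cm^3/\eta}$. Exponential constants of this kind also occur in the analysis of the multi-marginal Sinkhorn algorithm \cite{Carlier}, and for two marginals they can often be replaced by polynomial ones \cite{CDV}. Moreover, the potential is bounded and the cost moves along a segment. One might therefore expect the curve $\epsilon\mapsto\phi(\epsilon)$ to be short, even when the Hessian is badly conditioned.

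Our aim here is to determine how long this curve can be. If $\mathcal L(m,N,\eta)$ is its largest possible length for marginals on at most $N$ points, we prove that
\[
a\min\{N,m/\eta\}\ \leq\ \log\mathcal L(m,N,\eta)\ \leq\ 4\min\{N\log m,\,m/\eta\}
\]
for all $m\geq3$, $N\geq N_0$ and $\eta\leq\eta_0$, where $a,N_0,\eta_0>0$ are universal (Theorem \ref{thm:main}). In the examples, one coordinate of $(m-1)\phi$ crosses a fixed interval exponentially many times, so no piecewise polynomial scheme of bounded order can trace the curve in fewer than exponentially many steps. This happens for three marginals as $\eta\to0$, and also for fixed $\eta$ as $m\to\infty$.

The second phenomenon is caused by the special role of $x^1$ in \eqref{eq:cost}, which is also what makes the initial condition easy. Indeed, we show that if all interactions are switched on at the same rate, as in the later method of Hiew, Nenna and Pass \cite{HNP}, the length is at most $m^3e^{1/(2\eta)}$.

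Exponentially complicated paths have a long history in optimization, from the Klee--Minty cube \cite{KM} to the regularization paths of support vector machines and of the Lasso \cite{GJM,MY} and the central paths of linear programs \cite{ABGJ,AAGH}. From these works we borrow the idea of doubling the number of turns with boundedly many new variables, and from \cite{ABGJ} that of reading a smooth path through its tropical approximation. The closest result for multi-marginal problems seems to be that of Franks and Reichenbach \cite{FR}, who show that accurate scalings of three-index arrays with zero entries can require exponentially large potentials. Here the costs and the potentials are bounded, so length can only come from oscillation. The construction must also be carried out with a single symmetric interaction, at a value of $\eta$ independent of $m$. For this we use the link between quadratic forms and cliques found by Motzkin and Straus \cite{MS}, and treat $x^1$ as a particle of fractional charge. Oscillations of a different nature, of two marginal plans on infinite spaces as $\eta\to0$, were recently found in \cite{Gwozdz}. We know of no earlier lower bound on the length of the curve of \cite{NP}.

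In Section \ref{sec:upper} we fix the notation and prove the upper bounds. Section \ref{sec:lower} contains the construction and the main theorem. In Section \ref{sec:algo} we draw the consequences for numerical schemes and analyse a damped version of the ODE.

\section{Entropic potentials and the length of their path}\label{sec:upper}

Let $\rho$ be a probability measure with full support on a finite set $X$, let $w:X\times X\to[0,1]$ be symmetric, and let $m\geq3$ and $\eta>0$. We put $n=m-1$ and write points of $X^m$ as $(x,y)=(x,y^1,\dots,y^n)$. Then
\[
\partial_\epsilon c_\epsilon=b(y):=\sum_{i<j}w(y^i,y^j)\in[0,B],\qquad B:=\binom n2 .
\]
Let $\gamma_\epsilon$ minimize $\int c_\epsilon\,\dd\gamma+\eta H(\gamma|\rho^{\otimes m})$ among the probability measures with all marginals equal to $\rho$, where $H$ is the relative entropy. It is classical that $\gamma_\epsilon$ is the only measure with these marginals of the form
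\begin{equation}\label{eq:gibbs}
\gamma_\epsilon(x,y)=\exp\Big(\frac{\psi_x+\sum_i\phi_{y^i}-c_\epsilon(x,y)}{\eta}\Big)\rho^{\otimes m}(x,y),
\end{equation}
and that $\phi$ is unique up to an additive constant. As shown in \cite[Section 3]{NP}, $\phi=\phi(\epsilon)$ minimizes the convex function
\begin{equation}\label{eq:Phi}
\Phi(\phi,\epsilon)=-n\sum_z\phi_z\rho_z+\eta\sum_x\rho_x\log\sum_{y\in X^n}e^{(\sum_i\phi_{y^i}-c_\epsilon(x,y))/\eta}\rho^{\otimes n}(y),
\end{equation}
whose Hessian is invertible under a normalization $\phi_{x_0}=0$. Thus $\phi(\epsilon)$ and $\psi(\epsilon)$ are smooth, and
\begin{equation}\label{eq:ODE}
\phi'(\epsilon)=-[D^2_{\phi\phi}\Phi(\phi(\epsilon),\epsilon)]^{-1}\partial_\epsilon\nabla_\phi\Phi(\phi(\epsilon),\epsilon).
\end{equation}

We measure potentials by $\norm f=(\Var_\rho f)^{1/2}$, which ignores additive constants and is dominated by the uniform norm. The \emph{length} of the path is
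\[
\int_0^1 n\norm{\phi'(\epsilon)}\dd\epsilon ,
\]
where the factor $n$ counts the marginals which share the potential $\phi$. We denote by $\mathcal L(m,N,\eta)$ the supremum of the length over all $(X,\rho,w)$ with $|X|\leq N$.

\subsection{Upper bounds}

Set $P=\psi'_x+\sum_i\phi'_{y^i}$. By \eqref{eq:gibbs} we have $\eta\,\partial_\epsilon\gamma_\epsilon=(P-b)\gamma_\epsilon$, and all marginals of this measure vanish. Hence $P$ is the orthogonal projection of $b$, in $L^2(\gamma_\epsilon)$, onto the sums of functions of one variable. In particular,
\begin{equation}\label{eq:proj}
\Var_{\gamma_\epsilon}P\leq\Var_{\gamma_\epsilon}b\leq B^2/4 .
\end{equation}

\begin{proposition}\label{prop:upper}
For all $\epsilon\in[0,1]$ we have $n\norm{\phi'(\epsilon)}\leq\min\{m^3e^{m/\eta},\,m^{4|X|}\}$.
\end{proposition}

\begin{proof}
Let $\nu$ be the probability measure proportional to $e^{\phi/\eta}\rho$. The terms of $c_\epsilon$ which contain $y^1$ add up to a number in $[0,n]$. So the conditional law of $y^1$ given the other variables lies between $e^{-n/\eta}\nu$ and $e^{n/\eta}\nu$. The same is then true of its average $\rho$, and the conditional law is at least $e^{-2n/\eta}\rho$. A variance dominates the average of the conditional variances, whence $\Var_{\gamma_\epsilon}P\geq e^{-2n/\eta}\norm{\phi'}^2$. The first bound follows from \eqref{eq:proj}.

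For the second, note that $(\psi',\phi')$, with $\phi'_{x_0}=0$, is a weighted least squares solution of the system $\psi'_x+\sum_i\phi'_{y^i}=b(y)$. This system has an integer matrix of full column rank $2|X|-1$. By Cramer's rule and the Cauchy--Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems \cite{BT}. Each coordinate of one of these is a ratio of determinants. The denominator is a nonzero integer, and the rows in the numerator have $\ell^1$ norm at most $m+B\leq m^2$. Therefore $\norm{\phi'}_\infty\leq m^{4|X|-2}$.
\end{proof}

\subsection{The symmetric path}

The cost $c_1$ can also be reached through the costs $tc_1$, $0\leq t\leq1$. The corresponding potentials are smooth in $t$ \cite[Theorem 3.2]{HNP}, and by symmetry they can all be taken equal to one function $\chi(t)$. Along this path, $m$ disappears from the exponent.

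\begin{proposition}\label{prop:sym}
For all $t\in[0,1]$ we have $m\norm{\chi'(t)}\leq m^3e^{1/(2\eta)}$.
\end{proposition}

\begin{proof}
Take expectations under the optimal plan, and put $f_i=\chi'_{x^i}$ and $P=\sum_{i=1}^mf_i$. As in \eqref{eq:proj}, $\Var P\leq\frac14\binom m2^2$. Given $x^3,\dots,x^m$, the pair $(x^1,x^2)$ has a law $\pi$ such that $s\,\nu\otimes\nu\leq\pi\leq se^{1/\eta}\nu\otimes\nu$ for some $s>0$ and some probability measure $\nu$. Hence
\[
\Var_\pi(f_1+f_2)\geq s\Var_{\nu\otimes\nu}(f_1+f_2)=s\,\E_{\nu\otimes\nu}(f_1-f_2)^2\geq e^{-1/\eta}\E_\pi(f_1-f_2)^2 .
\]
Averaging gives $\E(f_1-f_2)^2\leq e^{1/\eta}\Var P$. Since the $f_i$ are exchangeable,
\[
m^2\norm{\chi'}^2=\Var P+\binom m2\E(f_1-f_2)^2\leq m^6e^{1/\eta}.\qedhere
\]
\end{proof}

\section{An exponentially long solution of the ODE}\label{sec:lower}

We will choose $w$ so that the particles concentrate on the triangles of a graph. Almost all the mass sits on triangles contained in \emph{blocks}, and these determine the potential up to one constant per block. The constants are fixed by rarely occupied triangles which join different blocks. We arrange that each constant is approximately a piecewise linear function of the previous one, and that these functions iterate a truncated tent map.

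The following conventions hold throughout the section.
\begin{enumerate}
\item (Uniform marginals) $\rho$ is the uniform measure on $X$.
\item (Interaction) $w(z,z)=1$ for all $z$, and $w$ may take values in a universal bounded interval. We return to $[0,1]$ in the proof of Theorem \ref{thm:main}.
\item (Constants) The constants $a_i$, $C$, $C_0$, $\kappa$, $\delta$, $\delta_1$, $A_0$ are positive and universal. ``Small $\eta$'' means that $\eta$ is below a universal constant.
\end{enumerate}

\subsection{Formulation in occupation numbers}

Split $n$ as
\[
j_0=\lfloor(n-2)/3\rfloor,\qquad j_1=\lfloor(n-j_0)/2\rfloor,\qquad j_2=n-j_0-j_1 .
\]
Then $(j_1-j_0,j_2-j_0)$ is $(1,1)$, $(1,2)$ or $(2,2)$, and $2\leq n/j_1\leq3$. The ratio $\sigma=j_2/j_1$ belongs to
\[
\Sigma=\{1\}\cup\{1+1/i:\ i=1,2,\dots\},
\]
a compact set of rational numbers in $[1,2]$.

A \emph{state} is a pair $\omega=(x,k)$, where $x\in X$ and $k\in\Z_{\geq0}^X$ has sum $n$. Here $k_z$ counts the $y^i$ equal to $z$, and we write $k!=\prod_zk_z!$. The \emph{charge} of the state is $q=k+\frac32\one_x$. It determines the state, since $x$ is its only non-integer coordinate. Put $\zeta=1/\epsilon-3/2$ and view $w$ as a matrix. The cost of a state is $(wk)_x+\frac\epsilon2(\langle k,wk\rangle-n)$, which differs by a function of $\epsilon$ alone from
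\[
E_\epsilon(\omega)=\frac\epsilon2\Big(\langle q+\zeta\one_x,w(q+\zeta\one_x)\rangle-\zeta^2\Big).
\]
For $g,f\in\R^X$ define
\begin{align*}
W(\omega)&=\frac{j_0!\,j_1!\,j_2!}{k!}\exp\Big(g_x+\frac{\langle f,k\rangle}{j_1}-\frac{E_\epsilon(\omega)}\eta\Big),\\
F(g,f)&=\sum_\omega W(\omega)-2\sum_zg_z-\frac{2n}{j_1}\sum_zf_z .
\end{align*}
Suppose that $(g,f)$ is a critical point of $F$. If we divide the mass $W(\omega)/(2|X|)$ equally among the $n!/k!$ points of $X^m$ represented by $\omega$, we get a measure of the form \eqref{eq:gibbs} with uniform marginals. Consequently,
\begin{equation}\label{eq:ident}
\nabla F(g,f)=0\quad\Longrightarrow\quad f=j_1\phi(\epsilon)/\eta+\text{constant}.
\end{equation}

\subsection{Concentration on triangles}

The numbers $j_0+\frac32$, $j_1$, $j_2$ have sum $M=n+\frac32$, and each is at most $\frac49M$. They are therefore the sides of a plane triangle whose angles stay away from $0$ and $\pi$, uniformly in $n$. The directions of its sides are unit vectors $p_0,p_1,p_2$ with
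\begin{equation}\label{eq:balance}
(j_0+\tfrac32)p_0+j_1p_1+j_2p_2=0 .
\end{equation}
Three distinct points of a circle are affinely independent. By compactness there is $a_0\in(0,1)$ such that
\begin{equation}\label{eq:nondeg}
p_i\cdot p_j\geq-1+2a_0,\qquad\Big|\sum_is_ip_i\Big|\geq a_0\sum_i|s_i|\quad\text{whenever }\sum_is_i=0 .
\end{equation}

Call a graph on $X$, with edges coloured $0,1,2$, \emph{admissible} if it contains a triangle, it has no clique on four vertices, and each of its triangles has edges of all three colours. We write a triangle as $S=(z_0,z_1,z_2)$, where $z_i$ is opposite the edge of colour $i$. Its \emph{ground state} is
\[
\omega_S=(z_0,k_S),\qquad k_S=j_0\one_{z_0}+j_1\one_{z_1}+j_2\one_{z_2},
\]
with charge $q_S$ and weight $W_S=W(\omega_S)$.

Let $w^0$ equal $1$ on the diagonal, $p_i\cdot p_j$ on the edges of colour $l$ where $\{i,j,l\}=\{0,1,2\}$, and $\kappa$ on all remaining pairs. On every triangle $w^0$ is the Gram matrix of $p_0,p_1,p_2$, so $w^0q_S$ vanishes on $S$ by \eqref{eq:balance}. The following lemma is proved in Appendix \ref{app}.

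\begin{lemma}\label{lem:gap}
There are $\kappa\geq2$ and $a_1$ with the following property. For every admissible graph and every $q\in[0,\infty)^X$ with sum $M$, there is a triangle $S$ such that
\[
\langle q,w^0q\rangle\geq a_1d_S(q),\qquad d_S(q):=\norm{q-q_S}_1^2+M\sum_{z\notin S}q_z .
\]
\end{lemma}

To each state which is not a ground state we assign one such triangle $S$. We put the state in the class $\Omega_S^{\rm in}$ if its charge is supported in $S$, and in $\Omega_S^{\rm out}$ otherwise.

\begin{lemma}\label{lem:freeze}
There are $\delta\leq1/6$ and $a_2$ such that the following holds for small $\eta$. Let $w=w^0+w^1$, where $w^1$ is symmetric and vanishes on the diagonal, and assume that
\[
|X|\leq m/\eta,\quad|\epsilon-\tfrac23|\leq\delta,\quad\max|w^1|\leq\delta/n,\quad\norm f_\infty,\norm g_\infty\leq\delta/\eta .
\]
Then, for every triangle $S$,
\[
\sum_{\omega\in\Omega_S^{\rm in}}W(\omega)\leq e^{-a_2/\eta}W_S,\qquad\sum_{\omega\in\Omega_S^{\rm out}}W(\omega)\leq e^{-a_2n/\eta}W_S .
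\]
\end{lemma}

\begin{proof}
We have $\epsilon\geq1/2$ and $|\zeta|\leq3\delta$. Let $\omega=(x,k)$ be assigned to $S$, and put $d=d_S(q)$. The vector $q-q_S$ is nonzero, has entries in $\frac12\Z$ and has sum zero. Hence $1\leq\norm{q-q_S}_1\leq d$, and $\norm{k-k_S}_1\leq4d$. We compare the factors of $W(\omega)$ and $W_S$ in turn.

First, $|(w^0q)_x|\leq\kappa d$. For $x\in S$ this holds because $(w^0q_S)_x=0$, and for $x\notin S$ because $d\geq M$. The contribution of $w^0$ to $\frac2\epsilon E_\epsilon(\omega)$ is thus
\[
\langle q,w^0q\rangle+2\zeta(w^0q)_x\geq(a_1-6\kappa\delta)d,
\]
while its contribution for $\omega_S$ is zero. Next, the vectors $q+\zeta\one_x$ and $q_S+\zeta\one_{z_0}$ have $\ell^1$ norm at most $2n$ and $\ell^1$ distance at most $2d$. So the contributions of $w^1$ differ by at most $8\delta d$. The terms containing $g$ and $f$ differ by at most $6\delta d/\eta$.

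Finally, let $l=\sum_{z\notin S}k_z$. Moving these $l$ particles to $z_0$ multiplies $k!$ by at most $n^l$. Among vectors with sum $n$ supported in $S$, the product of factorials is smallest for the most balanced ones, and $k_S!$ is at most twice this minimum. Hence $k_S!/k!\leq2n^l\leq e^{2d}$. Choosing first $\delta$ and then $\eta$ small, we obtain
\[
W(\omega)\leq e^{-a_1d/(8\eta)}W_S .
\]

Now $d\geq\sum_{z\in S}|q_z-(q_S)_z|+M\sum_{z\notin S}q_z$, and we can sum over each coordinate $q_z\in\frac12\Z_{\geq0}$ separately. With $\theta=e^{-a_1/(16\eta)}$, the two sums in the statement are at most $W_S$ times
\[
\Big(\frac{1+\theta}{1-\theta}\Big)^3-1\qquad\text{and}\qquad\Big(\frac{1+\theta}{1-\theta}\Big)^3\Big((1-\theta^M)^{-|X|}-1\Big),
\]
respectively. Since $|X|\leq m/\eta$, the result follows with $a_2=a_1/32$.
\end{proof}

We record the weight of a ground state. Let
\[
\ell_S(g,f)=g_{z_0}+\frac{j_0}{j_1}f_{z_0}+f_{z_1}+\sigma f_{z_2}.
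\]
If $w^1(z_0,z_2)=0$, then $E_\epsilon(\omega_S)=(1+\epsilon j_0)j_1w^1(z_0,z_1)+\epsilon j_1j_2w^1(z_1,z_2)$. For real numbers $\beta_0,\beta_1$, the choice
\begin{equation}\label{eq:w1}
w^1(z_0,z_2)=0,\quad w^1(z_0,z_1)=-\frac{\eta\beta_0}{j_1},\quad w^1(z_1,z_2)=-\frac{\eta(\beta_1-j_0\beta_0)}{j_1j_2}
\end{equation}
therefore gives $\log W_S=\ell_S(g,f)+\beta_0+\beta_1\epsilon$. We call $\beta_0+\beta_1\epsilon$ the \emph{offset} of $S$.

\subsection{Blocks and gates}

A \emph{block} is a copy of $\Z/67\Z$ in which points differing by $\pm3$, $\pm4$, $\pm1$ are joined by edges of colours $0$, $1$, $2$, respectively. Its triangles are
\[
(z,z+1,z+4)\quad\text{and}\quad(z,z-1,z-4),\qquad z\in\Z/67\Z,
\]
so every point occurs twice in each of the three positions. The common neighbours of $z$ and $z+4$ are $z+1$ and $z+3$, which are not adjacent. Thus a block is admissible.

On a block, every pair $(g,f)$ can be written uniquely as
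\begin{equation}\label{eq:decomp}
(g,f)=u\,\Big(-\frac n{j_1}\one,\one\Big)+\xi,\qquad u=f_0,\quad\xi\in V:=\{(g,f):f_0=0\}.
\end{equation}
For a triangle $S$ of the block we have $\ell_S(g,f)=\ell_S(\xi)$. Put $|\xi|_*^2=\sum_S\ell_S(\xi)^2$, the sum being over these $134$ triangles.

\begin{lemma}\label{lem:rigid}
There is $C_0\geq1$ such that $\norm\xi_\infty\leq C_0|\xi|_*$ for all $\xi\in V$.
\end{lemma}

\begin{proof}
The parameters $(j_0/j_1,\sigma)$ lie in the compact set $[0,1]\times\Sigma$. It suffices to show that $|\xi|_*=0$ implies $\xi=0$ at each point of this set. If $\xi=(g,f)$ and $|\xi|_*=0$, then
\[
f_{z+1}+\sigma f_{z+4}=f_{z-1}+\sigma f_{z-4}\qquad\text{for all }z.
\]
A $67$th root of unity $\theta\neq1$ has degree $66$ over $\mathbb Q$, and $\sigma$ is rational, so $\theta+\sigma\theta^4\neq\theta^{-1}+\sigma\theta^{-4}$. By Fourier transform $f$ is constant. Hence $f=0$, and then $g=0$.
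\end{proof}

Fix integers $K\geq1$, $r\geq0$ and a real number $A\geq20$. Put $T=1+8K+r$, and let $X$ be the disjoint union of the blocks $X_t=\{t\}\times\Z/67\Z$ for $0\leq t\leq T$. Write $u_t,\xi_t$ for the coordinates \eqref{eq:decomp} on $X_t$. Adding the same constant to all the $u_t$ does not change $F$, so we fix $u_0=0$.

We now join the blocks by further triangles, called \emph{links}. A link of \emph{type} $(t_0,t_1,t_2)$ has $z_i\in X_{t_i}$. When all the $\xi_t$ vanish, such a link satisfies
\begin{equation}\label{eq:link}
\ell_S=u_{t_1}+\sigma u_{t_2}-(1+\sigma)u_{t_0}.
\end{equation}
For each $t=1,\dots,T$ we add a group of two or three links, called the $t$th \emph{gate}, taken from the table below. There $v=u_t$, $u=u_{t-1}$ and
\[
s(\epsilon)=\frac{9A}\delta\Big(\epsilon-\frac23\Big),\qquad\alpha=1+\frac\sigma2\in\Big[\frac32,2\Big].
\]
The \emph{exponent} of a link is \eqref{eq:link}, plus the term in square brackets when there is one.

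\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
gate & types of links & exponents & $G_t(u)$\\
\hline
source & $(t,0,t)$ & $-v+[2s(\epsilon)]$ & $s(\epsilon)$\\
 & $(0,t,0)$ & $v$ & \\
\hline
fold & $(t,0,t)$ & $-v$ & $\frac12\min\{u,-\sigma u\}$\\
 & $(t-1,t,t-1)$ & $v-u$ & \\
 & $(0,t,t-1)$ & $v+\sigma u$ & \\
\hline
clip & $(t,0,t)$ & $-v$ & $\min\{-\frac\sigma2u-A,\,A\}$\\
 & $(0,t,t-1)$ & $v+\sigma u+[2A]$ & \\
 & $(0,t,0)$ & $v+[-2A]$ & \\
\hline
gain & $(t,t-1,t)$ & $-v+u$ & $\alpha u$\\
 & $(t-1,t,0)$ & $v-(1+\sigma)u$ & \\
\hline
\end{tabular}
\end{center}

In each gate we call the first link \emph{decreasing} and the others \emph{increasing}, according to the sign of $v$. The function $G_t$ has been defined so that
\begin{equation}\label{eq:G}
(\text{largest increasing exponent})-(\text{decreasing exponent})=2\big(v-G_t(u)\big).
\end{equation}
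Gate $1$ is a source. It is followed by $K$ \emph{cells}, each consisting of a fold, a clip and six gains in this order, and then by $r$ further gains.

The vertices of the links are chosen as follows. For $t\geq1$, call the seven points $0,9,\dots,54$ of $X_t$ its \emph{ports}. Gate $t$ needs at most four vertices in $X_t$ and gate $t+1$ at most three, and we use a different port for each. A link with one vertex in $X_0$ uses the point $(0,0)$. A link of type $(0,t,0)$ uses $z_0=(0,0)$ and $z_2=(0,4)$, which are already joined by an edge of colour $1$. All other edges of links are new, and we colour them as the ordering of the link prescribes.

Every new edge has a port as an endpoint. The neighbours of a port in the original block graph are not ports, and are adjacent neither to another port nor to a point of another block. So the only triangle containing a new edge is its own link. The resulting graph is therefore admissible, and its triangles are exactly the block triangles and the links.

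It remains to choose $w^1$. Let
\[
H_t=A\quad(t\leq8K+1),\qquad H_{8K+1+i}=\alpha^iA\quad(1\leq i\leq r),\qquad L_t=2100\sum_{i=1}^tH_i .
\]
We give each link of gate $t$ the offset $-\epsilon L_t$, plus its bracketed term. This is done by \eqref{eq:w1}, which only alters new edges. We put $w^1=0$ elsewhere and $w=w^0+w^1$. Note that $w$ does not depend on $\epsilon$.

\begin{proposition}\label{prop:circuit}
There are $A_0\geq20$ and $\delta_1$ such that the following holds for small $\eta$. Suppose that
\begin{equation}\label{eq:budget}
A\geq A_0,\qquad H_T\leq\delta_1/\eta,\qquad\sum_{t=1}^TH_t\leq\delta_1n/\eta .
\end{equation}
Then $-2\leq w\leq\kappa$, and for $|\epsilon-\frac23|\leq\delta$ the numbers $u_t(\epsilon)=\frac{j_1}\eta\big(\phi_{(t,0)}(\epsilon)-\phi_{(0,0)}(\epsilon)\big)$ satisfy
\[
|u_t(\epsilon)-G_t(u_{t-1}(\epsilon))|<1,\qquad t=1,\dots,T.
\]
\end{proposition}

\begin{proof}
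We minimize $F$ over a compact set $U$ and show that the minimizer is interior. The constant $A_0$ will be large and $\delta_1$ small, depending only on $\delta$, $a_2$ and $C_0$.

\emph{Step 1: the set $U$.} Let $I_1=[-9A-2,9A+2]$ and $I_t=G_t(I_{t-1})+[-2,2]$ for $t\geq2$. After a fold, the interval lies in $(-\infty,2]$. After the following clip, it therefore lies in $[-A-4,A+2]$. Writing $R_t=\max_{I_t}|u|$, we have $R_t+4\leq\alpha(R_{t-1}+4)$ for a gain and $R_t\leq R_{t-1}+2$ for a fold. Since $2^6(A+8)\leq90A$, it follows that $R_t\leq100H_t$ for all $t$. Put $r_0=1/(50C_0)$ and
\[
U=\{u_0=0,\quad u_t\in I_t\ \ (1\leq t\leq T),\quad|\xi_t|_*\leq r_0\ \ (0\leq t\leq T)\}.
\]
By Lemma \ref{lem:rigid}, $\norm{\xi_t}_\infty\leq1/50$ on $U$. As $n/j_1\leq3$, the $\xi_t$ together change each $\log W(\omega)$ by less than $1/10$.

\emph{Step 2: sizes of the weights on $U$.} The offsets satisfy $|\beta_0|\leq12A/\delta$ and $|\beta_1|\leq L_T+18A/\delta$. By \eqref{eq:w1} and \eqref{eq:budget}, $\max|w^1|\leq C\delta_1/(\delta n)$. Moreover $\norm f_\infty,\norm g_\infty\leq301H_T$ on $U$, and $|X|=67(T+1)\leq7\sum_tH_t$. So for small $\delta_1$ Lemma \ref{lem:freeze} applies throughout $U$, and $-2\leq w\leq\kappa$.

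Every link $S$ of gate $t$ satisfies $|\log W_S+\epsilon L_t|\leq500H_t$. Since $1/2\leq\epsilon\leq1$ and $H_t$ is nondecreasing, we obtain the following.
\begin{enumerate}
\item[(a)] Any link of gate $t+1$ has at most $e^{-A}$ times the weight of any link of gate $t$. The links of gate $1$ have weight at most $e^{-A}$, so all links together have weight at most $4e^{-A}$.
\item[(b)] Every link has weight at least $\exp(-2600\sum_tH_t)\geq e^{-a_2n/(4\eta)}$, if $\delta_1$ is small.
\item[(c)] Each of the $2|X|$ block triangles has weight at most $2$. Hence, by Lemma \ref{lem:freeze}, all the classes $\Omega_S^{\rm out}$ together have weight at most $5|X|e^{-a_2n/\eta}\leq e^{-a_2n/(2\eta)}$.
\end{enumerate}

\emph{Step 3: the variables $\xi_t$.} The linear part of $F$ equals $-\sum_S\ell_S$, summed over all block triangles. Suppose that $|\xi_t|_*=r_0$, and differentiate $F$ in the direction $\xi_t$. The linear part and the ground states of the block triangles contribute
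\[
\sum_{S\subset X_t}\ell_S(\xi_t)\big(e^{\ell_S(\xi_t)}-1\big)\geq r_0^2/2 .
\]
Any other state contributes at most its weight in absolute value, and contributes nothing unless its charge meets $X_t$. By Lemma \ref{lem:freeze}, (a) and (c), the total contribution of these states is at most
\[
268e^{-a_2/\eta}+8e^{-A}+e^{-a_2n/(2\eta)}
\]
in absolute value. For large $A_0$ and small $\eta$ the derivative is thus positive. So a minimizer of $F$ on $U$ has $|\xi_t|_*<r_0$ for every $t$.

\emph{Step 4: the variables $u_t$.} For $t\geq1$,
\[
\frac{\partial F}{\partial u_t}=\sum_\omega W(\omega)D_t(\omega),\qquad D_t(x,k)=\frac1{j_1}\Big(\sum_{z\in X_t}k_z-n\one_{\{x\in X_t\}}\Big).
\]
We have $|D_t|\leq3$. The key point is that $D_t$ \emph{vanishes} on every state contained in a single block, whether or not it is a ground state. It also vanishes on states which do not meet $X_t$. Apart from the classes $\Omega^{\rm out}_S$, only the links of gates $t$ and $t+1$ and their classes $\Omega_S^{\rm in}$ can contribute.

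Let $W^+$ be the total weight of the increasing links of gate $t$, and $W^-$ the weight of its decreasing link. On their ground states, $D_t$ equals $1$ and $-1$ respectively. By Lemma \ref{lem:freeze} and (a)--(c),
\begin{align*}
\Big|\frac{\partial F}{\partial u_t}-(W^+-W^-)\Big|&\leq3\big(e^{-a_2/\eta}+6e^{-A}+e^{-a_2n/(4\eta)}\big)(W^++W^-)\\
&\leq\tfrac1{10}(W^++W^-).
\end{align*}
On the other hand, \eqref{eq:G} and Step 1 give
\[
\Big|\log\frac{W^+}{W^-}-2\big(u_t-G_t(u_{t-1})\big)\Big|\leq\log2+\frac15<1 .
\]
If $u_t\geq G_t(u_{t-1})+1$, then $W^+\geq eW^-$, and so $\partial F/\partial u_t>0$. Since $I_t$ contains $G_t(u_{t-1})+[-2,2]$, we can then decrease $F$ within $U$ by decreasing $u_t$. The case $u_t\leq G_t(u_{t-1})-1$ is symmetric. Hence a minimizer satisfies $|u_t-G_t(u_{t-1})|<1$, and in particular $u_t$ is interior to $I_t$.

A minimizer of $F$ on $U$ is therefore a critical point on $\{u_0=0\}$, and by invariance a critical point of $F$. We conclude by \eqref{eq:ident}.
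\end{proof}

\subsection{Oscillation of the potential}

The errors in Proposition \ref{prop:circuit} are amplified from gate to gate, so $u_T$ need not be close to the exact composition of the $G_t$. However, counting oscillations only requires the intermediate value theorem. Say that a function \emph{crosses $[-R,R]$ $J$ times} if it is alternately $\geq R$ and $\leq-R$, in either order, at $J+1$ increasing values of $\epsilon$.

\begin{lemma}\label{lem:cross}
Under the hypotheses of Proposition \ref{prop:circuit}, $u_T$ crosses $[-8H_T,8H_T]$ $2^K$ times on $[\frac23-\delta,\frac23+\delta]$.
\end{lemma}

\begin{proof}
If gate $t$ is a gain and $|u_{t-1}|\geq2$, then $u_t$ has the sign of $u_{t-1}$, and
\begin{equation}\label{eq:gain}
|u_t|-2\geq\alpha(|u_{t-1}|-2).
\end{equation}
Put $R=8A+2$ and consider a cell with input $u$. If $|u|\geq R$, the output of the fold is at most $-4A$, so the output of the clip is at least $A-1$. If $u=0$, the output of the fold lies in $[-1,1]$, so the output of the clip is at most $-A+2$. Since $\alpha^6(A-4)\geq11(A-4)\geq8A$, inequality \eqref{eq:gain} shows that the output of the cell is at least $R$ in the first case and at most $-R$ in the second.

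The input is continuous in $\epsilon$, so it vanishes during each crossing of $[-R,R]$. Every crossing by the input thus produces two crossings by the output. As $s(\frac23\pm\delta)=\pm9A$, the function $u_1$ crosses $[-R,R]$ once. Hence $u_{8K+1}$ crosses it $2^K$ times, and we apply \eqref{eq:gain} to the last $r$ gates.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are universal constants $a,\eta_0,N_0>0$ with the following property. Let $m\geq3$, $N\geq N_0$ and $0<\eta\leq\eta_0$, and put $\Lambda=\min\{N,m/\eta\}$. Then there are a set $X$ with $|X|\leq\Lambda$, a symmetric $w:X\times X\to[0,1]$ and points $x_0,x_*\in X$ such that, for the uniform marginal, the function
\[
\epsilon\mapsto(m-1)\big(\phi_{x_*}(\epsilon)-\phi_{x_0}(\epsilon)\big)
\]
crosses $[-a,a]$ at least $e^{a\Lambda}$ times on $[0,1]$. Moreover,
\[
a\min\{N,m/\eta\}\leq\log\mathcal L(m,N,\eta)\leq4\min\{N\log m,\,m/\eta\}.
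\]
\end{theorem}

\begin{proof}
Replacing $(w,\eta)$ by $\big(\frac{w+2}{\kappa+2},\frac\eta{\kappa+2}\big)$ divides $\phi$ by $\kappa+2$. Up to a change of constants, it is therefore enough to prove the first assertion with $-2\leq w\leq\kappa$.

Let $K=\lfloor a_3\Lambda\rfloor$, $\bar H=\delta_1/(20\eta)$ and $A=\max\{A_0,\bar H/K\}$, where $a_3$ is a small constant. For large $N_0$ and small $\eta_0$ we have $K\geq a_3\Lambda/2\geq1$ and $A\leq\bar H$. Let $r$ be the largest integer with $\alpha^rA\leq\bar H$. Then $\bar H/2\leq H_T\leq\bar H$, and $(3/2)^r\leq K$ gives $r\leq K$. If $a_3$ is small enough,
\[
\sum_tH_t\leq9KA+3\bar H\leq9KA_0+12\bar H\leq\delta_1n/\eta,\qquad|X|\leq737K\leq\Lambda .
\]
So \eqref{eq:budget} holds. Take $x_0=(0,0)$ and $x_*=(T,0)$. Then $n(\phi_{x_*}-\phi_{x_0})=(n/j_1)\eta u_T$, and by Lemma \ref{lem:cross} this function crosses $[-\frac25\delta_1,\frac25\delta_1]$ $2^K$ times. This proves the first assertion.

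For the uniform measure, $\norm f\geq|f_{x_*}-f_{x_0}|/\sqrt{2|X|}$. The length is thus at least $2ae^{a\Lambda}/\sqrt{2\Lambda}$, which exceeds $e^{a\Lambda/2}$ for large $\Lambda$. Adjusting $a$, $N_0$ and $\eta_0$ gives the lower bound on $\mathcal L$. The upper bound follows from Proposition \ref{prop:upper}.
\end{proof}

\begin{remark}[Sharpness]
The theorem determines $\log\mathcal L$ up to a universal factor when $N\geq m/\eta$, and up to a factor of order $\log m$ for smaller $N$. We have not tried to optimize the constants, and the $\eta_0$ given by the proof is very small.
\end{remark}

\begin{remark}[Interactions depending on the distance]
Our $w$ is constant on the diagonal. Placing the points of $X$ on the real line with distinct mutual distances turns it into a function of $|x-y|$. This function is tailored to the construction, and we make no claim about the Coulomb or the quadratic cost.
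\end{remark}

\section{Consequences for algorithms}\label{sec:algo}

An attractive feature of the ODE method, stressed in \cite{NP,HNP}, is that it returns the solution at all intermediate parameters. Euler polygons and Runge--Kutta schemes with polynomial dense output represent this curve by a piecewise polynomial. The next statement applies to all of them, however the steps are chosen.

\begin{corollary}\label{cor:steps}
Take the data of Theorem \ref{thm:main}, with $\phi_{x_0}=0$. Suppose that $[0,1]$ is divided into $I$ intervals, that $\hat\phi:[0,1]\to\R^X$ is polynomial of degree at most $d$ on each, and that $(m-1)\Vert\hat\phi(\epsilon)-\phi(\epsilon)\Vert_\infty<a$ for all $\epsilon$. Then
\[
I(d+1)\geq\exp\big(a\min\{N,m/\eta\}\big).
\]
\end{corollary}

\begin{proof}
The function $\hat\phi_{x_*}$ has strictly alternating signs at more than $e^{a\Lambda}$ points, and each interval contains at most $d+1$ of them.
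\end{proof}

The corollary concerns the whole curve of potentials. It gives no lower bound for computing only the endpoint, or only an almost optimal solution. For the latter task a multi-marginal Sinkhorn algorithm needs polynomially many iterations \cite{LHCJ}. We now show that a modified ODE has a guarantee of the same kind.

\subsection{The damped ODE}

For $\lambda>0$ let $\phi_\lambda(\epsilon)$ be the minimizer over $\R^X$ of
\[
\Phi_\lambda(\phi,\epsilon)=\Phi(\phi,\epsilon)+\frac\lambda2\norm\phi_{L^2(\rho)}^2,
\]
and for $\lambda=0$ let $\phi_\lambda=\phi$. This standard penalization is dual to a relaxation of the marginal constraints, as in unbalanced transport \cite{CPSV}. The curve $\phi_\lambda$ is smooth and solves \eqref{eq:ODE} with $\Phi_\lambda$ in place of $\Phi$. Its initial value still comes from a two marginal problem, since the inner sum in \eqref{eq:Phi} factorizes at $\epsilon=0$.

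Let $\gamma_{\phi,\epsilon}$ be the probability measure under which $x$ has law $\rho$, and the conditional law of $y$ is proportional to the terms of that inner sum. Thus $\gamma_{\phi(\epsilon),\epsilon}=\gamma_\epsilon$. With expectations under $\gamma_{\phi,\epsilon}$ we have $\partial_\epsilon\Phi_\lambda=-\E b$. The second derivative of $\Phi_\lambda$ in a direction $(z,1)$, with $z\in\R^X$, is
\begin{equation}\label{eq:second}
\frac1\eta\E\Var(R_z\,|\,x)+\lambda\norm z_{L^2(\rho)}^2,\qquad R_z:=\sum_iz_{y^i}-b(y).
\end{equation}

\begin{proposition}\label{prop:energy}
For $\lambda\geq0$, the plans $\gamma^\lambda_\epsilon=\gamma_{\phi_\lambda(\epsilon),\epsilon}$ satisfy
\[
\int_0^1\Big(\eta\Vert\partial_\epsilon\gamma_\epsilon^\lambda\Vert_1^2+\lambda\norm{\phi_\lambda'}_{L^2(\rho)}^2\Big)\dd\epsilon\leq B .
\]
In particular, the curve of optimal plans $\gamma_\epsilon$ has $\ell^1$ length at most $m/\sqrt\eta$, and for $\lambda>0$ the curve $\phi_\lambda$ has $L^2(\rho)$ length at most $m/\sqrt\lambda$.
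\end{proposition}

\begin{proof}
Let $\mathcal V(\epsilon)=\Phi_\lambda(\phi_\lambda(\epsilon),\epsilon)$ and $z=\phi_\lambda'$. The gradient in $\phi$ vanishes along the curve, so $\mathcal V'=-\E b\in[-B,0]$, and $\mathcal V''$ equals \eqref{eq:second}. Moreover $\eta\,\partial_\epsilon\log\gamma_\epsilon^\lambda=R_z-\E[R_z|x]$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:second} is at least $\eta\Vert\partial_\epsilon\gamma_\epsilon^\lambda\Vert_1^2$. It remains to integrate $\mathcal V''$.
\end{proof}

The oscillations of Theorem \ref{thm:main} therefore leave little trace on the plans. This is in keeping with the stability of maximum entropy distributions established in \cite{SV}.

Finally, let $1/h$ be an integer and consider the explicit Euler scheme
\[
\phi^{(0)}=\phi_\lambda(0),\qquad\phi^{(k+1)}=\phi^{(k)}+hz^{(k)},\qquad z^{(k)}=-\big([D^2_{\phi\phi}\Phi_\lambda]^{-1}\partial_\epsilon\nabla_\phi\Phi_\lambda\big)(\phi^{(k)},kh).
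\]
Gr\"onwall's lemma would bring back an exponential constant. We avoid it by using that $\nabla_\phi\Phi_\lambda$ is a first integral of the ODE.

\begin{proposition}\label{prop:euler}
Let $\eta,\tau\in(0,1]$ and $\rho_*=\min\rho$. If $\lambda=\tau/m^2$ and $h\leq\tau^2\eta^3\rho_*^{3/2}/m^{10}$, then
\[
\Phi(\phi^{(k)},kh)\leq\min_\phi\Phi(\phi,kh)+\tau\qquad\text{for all }0\leq k\leq1/h .
\]
\end{proposition}

\begin{proof}
The vector $z=z^{(k)}$ minimizes \eqref{eq:second} at $(\phi^{(k)},kh)$. Comparison with $z=0$ gives $\lambda\norm z^2_{L^2(\rho)}\leq B^2/(4\eta)$. Hence
\[
\osc R_z\leq n\osc z+B\leq\frac{mB}{\sqrt{\lambda\eta\rho_*}} .
\]
The Euclidean gradient of $\Phi_\lambda$ in $\phi$ is $\mathcal G=n(\text{law of }y^1-\rho)+\lambda\rho\phi$. Consider it along the segment $s\mapsto(\phi^{(k)}+sz,kh+s)$. Its first derivative vanishes at $s=0$, by the definition of $z$. Along the segment,
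\[
\eta^2\partial_s^2\gamma=\big((R_z-\E[R_z|x])^2-\Var(R_z|x)\big)\gamma,
\]
so $\Vert\partial_s^2\mathcal G\Vert_1\leq n(\osc R_z)^2/(2\eta^2)$. Since $\mathcal G$ vanishes initially, summing over the steps gives
\[
\Vert\mathcal G(\phi^{(k)},kh)\Vert_1\leq\frac{hm^7}{\lambda\eta^3\rho_*}.
\]
By strong convexity,
\[
\Phi_\lambda(\phi^{(k)},kh)-\min_\phi\Phi_\lambda(\phi,kh)\leq\frac{\Vert\mathcal G(\phi^{(k)},kh)\Vert_1^2}{2\lambda\rho_*}\leq\frac\tau2 .
\]
Changing $y^1$ changes $c_\epsilon$ by at most $n$, so the marginal condition for $y^1$ in \eqref{eq:gibbs} gives $\osc\phi(\epsilon)\leq n$. Testing $\Phi_\lambda$ with the version of $\phi(\epsilon)$ of mean zero, we get $\min\Phi_\lambda\leq\min\Phi+\lambda n^2/8\leq\min\Phi+\tau/8$. As $\Phi\leq\Phi_\lambda$, the proof is complete.
\end{proof}

\begin{remark}[Complexity]
For uniform marginals, including those of Theorem \ref{thm:main}, the number of steps in Proposition \ref{prop:euler} is polynomial in $m$, $|X|$, $1/\eta$ and $1/\tau$. Damping does not reduce the cost of a single step.
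\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:gap}}\label{app}

We use the theorem of Motzkin and Straus \cite{MS} in the following form. If a graph has no clique on four vertices and $\nu$ is a nonnegative weight on its vertices, then the sum of $\nu_z\nu_{z'}$ over ordered adjacent pairs is at most $\frac23(\sum_z\nu_z)^2$.

Put $\mu=q/M$, $\mu_S=q_S/M$ and $Q=\langle\mu,w^0\mu\rangle$. Choose $\mu_*\in(0,1/16)$ so small that $a_0(1-s)^2-2s\geq a_0/2$ for $0\leq s\leq4\sqrt{\mu_*}$, and set $\kappa=2/\mu_*^2$. Since $d_S(q)\leq5M^2$ for every $S$, any triangle will do when $Q$ is bounded below by a positive universal constant.

Let $\Delta$ be the sum of $\mu_z\mu_{z'}$ over unordered pairs of distinct non-adjacent points. As $w^0\geq-1$, we have $Q\geq-1+2\kappa\Delta$. We may therefore assume that $\Delta\leq1/\kappa$. Let $x_1,x_2,x_3$ be the three heaviest points, in decreasing order of mass, and let $\varrho$ be the mass of all the others.

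Suppose first that $\mu_{x_3}<\mu_*$. Applying the Motzkin--Straus theorem to the other points gives $\varrho^2\leq\frac23\varrho^2+2\Delta+\mu_*$, so $\varrho\leq3\sqrt{\mu_*}$. The mass $s$ outside $\{x_1,x_2\}$ is thus at most $4\sqrt{\mu_*}$. By \eqref{eq:nondeg},
\[
Q\geq(\mu_{x_1}-\mu_{x_2})^2+4a_0\mu_{x_1}\mu_{x_2}-2s\geq a_0(1-s)^2-2s\geq a_0/2 .
\]

Suppose now that $\mu_{x_3}\geq\mu_*$. Since $\Delta<\mu_*^2$, the three heaviest points form a triangle $S=(z_0,z_1,z_2)$. Every other point is non-adjacent to some vertex of $S$, because there is no clique on four vertices. By \eqref{eq:balance} and \eqref{eq:nondeg},
\[
Q\geq\Big|\sum_i\mu_{z_i}p_i\Big|^2-2\varrho+2\kappa\mu_*\varrho\geq a_0^2\norm{\mu\one_S-(1-\varrho)\mu_S}_1^2+\varrho .
\]
Finally $\norm{\mu-\mu_S}_1\leq\norm{\mu\one_S-(1-\varrho)\mu_S}_1+2\varrho$, so
\[
\frac{d_S(q)}{M^2}\leq2\norm{\mu\one_S-(1-\varrho)\mu_S}_1^2+9\varrho\leq\frac{9Q}{a_0^2}.
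\]
The lemma follows with $a_1=a_0^2/10$. \qed

\end{document}
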